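\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}

\title{The Moreau Envelope of a Piecewise Cubic Function at the Threshold of Prox-Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Moreau envelope of a function is finite everywhere when the prox-parameter $r$ exceeds the threshold of prox-boundedness $\bar r$, and nowhere when $r<\bar r$. Hare and Planiden computed $\bar r$ for piecewise linear-quadratic (PLQ) functions and partly described the envelope at $r=\bar r$. We give a complete description for the larger class of piecewise cubic functions on $\R^n$, assuming neither convexity nor continuity. We find the threshold and show that the domain of the envelope at the threshold is a polyhedron, whose inequalities we identify. The main result determines what happens outside this polyhedron: as $r\downarrow\bar r$, the envelope diverges like $(r-\bar r)^{-1}$ or like $(r-\bar r)^{-3}$, and no other rate is possible in any dimension. We obtain the exact leading constants, both for the envelope and for the distance to the proximal points. Degree three cannot be raised. In degree four the domain need not be closed, and every positive rational order of divergence occurs.
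\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Moreau envelope} of a proper, lower semicontinuous (lsc) function $f$ on $\R^n$ is
$$e_rf(x):=\inf_y\left\{f(y)+\frac r2\|y-x\|^2\right\},$$
and the points attaining the infimum form the \emph{proximal mapping} $P_rf(x)$. Both come from Moreau's work on convex functions \cite{moreau}, and both are now standard in nonconvex analysis and algorithms \cite{compprox,ppm,rockwets}. Without convexity, the parameter $r$ must be large enough for the infimum to be finite. The dividing value is the \emph{threshold of prox-boundedness} $\bar r$. Since small parameters correspond to long proximal steps, one wants to know the value of $\bar r$, the points at which $e_{\bar r}f$ is still finite, and how the proximal subproblem breaks down at the other points as $r\downarrow\bar r$.

Hare and Planiden \cite{hp} studied the first two questions for piecewise linear-quadratic (PLQ) functions. Their main theorem \cite[Theorem 4.11]{hp} says that $\bar r$ is the largest of the thresholds of the pieces, which they compute on recession cones, and that $\dom e_{\bar r}f$ is the intersection of the corresponding domains over the pieces with threshold $\bar r$. Their tests for the domain of a single piece leave some cases undecided \cite[Remarks 4.5 and 4.10]{hp}. Planiden \cite[Theorem 3.3]{planiden} extended the maximum rule to arbitrary pieces whose thresholds are given. Planiden and Wang \cite{pw} computed the envelopes of convex piecewise cubic functions of one variable.

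The literature on polynomial programming also bears on these questions. Eaves' criterion \cite{eaves} decides whether a quadratic is bounded below on a polyhedron, so it settles the undecided PLQ cases, and polyhedrality of the resulting domain is known from parametric quadratic programming \cite{klatte85}. A cubic that is bounded below on every ray of a polyhedron attains its minimum there \cite{abs,bdh,klatte}. Ari, Del Pia and Hildebrand \cite{adh} recently described the zeros of a nonnegative cubic form on a polyhedral cone, and reduced unboundedness of integer cubic programs to quadratic subproblems. These results concern whether an infimum is finite. They do not give the rate at which it diverges as a regularizing term is removed.

In this work we answer all three questions for piecewise cubic functions, a class that includes PLQ functions and cubic splines on polyhedral partitions. The main result, Theorem \ref{thm:main}, gives $\bar r$, writes $\dom e_{\bar r}f$ as a polyhedron, and shows that at every point $x$ outside it, as $r\downarrow\bar r$, either
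$$e_rf(x)\sim-\frac{\mu(x)^2}{2(r-\bar r)}\qquad\mbox{or}\qquad e_rf(x)\sim-\frac{\lambda^6}{54(r-\bar r)^3}.$$
The numbers $\mu(x)$ and $\lambda$ are expressed through derivatives of the pieces, and they decide which case occurs. The formulas for the threshold and the domain follow fairly directly from the tools cited above. Most of the work goes into the asymptotic classification, which to our knowledge is new even for PLQ functions. It rests on a sharp inequality between a quadratic and a cubic form on a cone (Theorem \ref{thm:ineq}).

Section \ref{sec:prelim} fixes the terminology and exhibits the two rates. Section \ref{sec:cones} treats forms on polyhedral cones. Section \ref{sec:gen} applies this to piecewise cubic functions and ends with the main result. Section \ref{sec:examples} contains examples, including those showing that the classification fails in degree four, and Section \ref{sec:conclusion} lists some open questions.

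\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\iota_S$ for the indicator function of a set $S$, and $\Pi_D$ for the projection onto a closed convex cone $D$. As in \cite{hp}, the domain of an extended-real-valued function is the set where it is finite. A \emph{form} is a homogeneous polynomial; the zero polynomial counts as a form of every degree. Faces of polyhedra are nonempty and include the polyhedron itself. The letter $C$ denotes a positive constant that may change from line to line.

\subsection{Definitions}

\begin{df}
A proper lsc function $f$ is \emph{prox-bounded} if $e_rf(x)>-\infty$ for some $r\geq0$ and some $x$. Its \emph{threshold} $\bar r$ is the infimum of these values of $r$.
\end{df}

One has $\dom e_rf=\R^n$ for $r>\bar r$ \cite[Theorem 1.25]{rockwets} and $\dom e_rf=\emptyset$ for $0\le r<\bar r$. Hence, if $\dom e_rf$ is neither empty nor $\R^n$, then $r=\bar r$.

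\begin{df}\label{df:pc}
A function $f:\R^n\to\R\cup\{+\infty\}$ is \emph{piecewise cubic} if
$$f=\min_{1\le i\le m}(p_i+\iota_{S_i}),$$
where the $S_i$ are nonempty polyhedra and the $p_i$ are polynomials of degree at most three.
\end{df}

Such a function is proper and lsc. The pieces need not agree where they overlap. If they do agree and have degree at most two, then $f$ is PLQ. In every case,
\begin{equation}\label{eq:min}
e_rf(x)=\min_i\ \inf_{y\in S_i}\left\{p_i(y)+\frac r2\|y-x\|^2\right\}.
\end{equation}

We use two known results. In the first, attainment of a finite infimum is due to Andronov, Belousov and Shironin \cite{abs}; see Klatte \cite{klatte} for a proof. The reduction to rays is \cite[Theorem 5.2]{bdh}, whose proof follows Klatte's.

\begin{fact}\label{fact:ray}
If a polynomial of degree at most three is bounded below on every ray contained in a nonempty polyhedron $S$, then it is bounded below on $S$ and attains its minimum there.
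\end{fact}

\begin{fact}[Hoffman \cite{hoffman}]\label{fact:hoffman}
The distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant, depending only on the system, times the largest violation of an inequality at that point.
\end{fact}

\subsection{Two rates of divergence}

The following envelopes can be computed by hand. Theorem \ref{thm:main} will show that they display every rate available to a piecewise cubic function.

\begin{ex}\label{ex:one}
Let $f(y)=-\frac12y^2$ on $[0,\infty)$. Then $\bar r=1$, $\dom e_1f=(-\infty,0]$, and for $r>1$,
$$e_rf(x)=\frac r2x^2-\frac{r^2\max\{x,0\}^2}{2(r-1)}.$$
\end{ex}

\begin{ex}\label{ex:three}
Let $f(y)=y_1^3-y_1y_2$ on $[0,\infty)^2$. Then $\bar r=0$ and $\dom e_0f=\emptyset$. For $0<r<1$, minimizing first over $y_2$ gives
$$e_rf(0)=\min_{y_1\geq0}\left\{y_1^3-\frac12\left(\frac1r-r\right)y_1^2\right\}=-\frac1{54}\left(\frac1r-r\right)^3.$$
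\end{ex}

\section{Cubic Forms on Polyhedral Cones}\label{sec:cones}

Throughout this section, $K\subseteq\R^n$ is a polyhedral cone. We use two elementary properties. First, if $d\in K$, then $K$ coincides near $d$ with the polyhedral cone $K+\R d$. Second, suppose that $u_j\in K$, $\rho_j\to\infty$, $u_j/\rho_j\to d$ and $0<\theta<1$. Then for all large $j$,
\begin{equation}\label{eq:retract}
u_j-\sigma d\in K\quad\mbox{for every }\sigma\in[0,\theta\rho_j].
\end{equation}
Both follow by treating separately the defining inequalities of $K$ that are active at $d$ and those that are not.

The restriction on the degree enters through the following monotonicity property.

\begin{lem}\label{lem:mono}
Let $h$ be a form of degree $q\in\{1,2,3\}$ that is nonnegative on $K$, and let $d\in K$ be a unit vector with $h(d)=0$. Then $\nabla h(u)^\top d\geq0$ for all $u\in K$ sufficiently close to $d$.
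\end{lem}
\textbf{Proof:} Set $L(a):=\nabla h(d)^\top a$. Since $d$ minimizes $h$ on $K$, we have $L\geq0$ on $K+\R d$. If $q=1$, then $\nabla h(u)^\top d=h(d)=0$. If $q=2$, then $\nabla h(u)^\top d=L(u)\geq0$.

Let $q=3$, and define the quadratic form $N(a):=\nabla h(a)^\top d$. The expansion
$$h(d+ta)=tL(a)+t^2N(a)+t^3h(a)$$
shows that $N\geq0$ on the polyhedral cone $K_0:=\{a\in K+\R d:L(a)\le0\}$. For $a\in K+\R d$, let $a_0:=\Pi_{K_0}(a)$. Then $\|a_0\|\le\|a\|$, and $\|a-a_0\|\le CL(a)$ by Fact \ref{fact:hoffman}. Thus
$$N(a)\geq N(a)-N(a_0)\geq-C\|a\|L(a).$$
Taking $a=u-d$ with $u\in K$, we obtain
$$\nabla h(u)^\top d=2L(a)+N(a)\geq(2-C\|a\|)L(a),$$
which is nonnegative when $\|a\|$ is small.\qed

\medskip
Next we describe the zeros of $h$ and its growth away from them. For part a) of the following lemma, see also \cite[Lemma 3.2]{adh}; for quadratics, error bounds as in part b) are known from \cite{luosturm}. We need part b) for cubics, and one induction proves both parts.

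\begin{lem}\label{lem:zeros}
Let $h$ be a form of degree $q\in\{2,3\}$ that is nonnegative on $K$, and let $Z:=\{u\in K:h(u)=0\}$.
\begin{itemize}
\item[a)] The set $Z$ is a finite union of polyhedral cones.
\item[b)] There is $c>0$ such that $h(u)\geq c\dist(u,Z)^q$ for all $u\in K$.
\end{itemize}
\end{lem}
\textbf{Proof:} We use induction on $\dim K$. For $\dim K\le1$ both statements follow from homogeneity, so let $\dim K\geq2$. If $K$ is a finite union of polyhedral cones for which the lemma holds, then it holds for $K$. By compactness, it therefore suffices to cover a neighborhood in $K$ of each unit vector $d\in K$ by finitely many such subcones of $K$.

If $h(d)>0$, take the cone generated by the intersection of $K$ with a small cube centered at $d$. On this cone $h(u)\geq c\|u\|^q$ for some $c>0$.

Suppose that $h(d)=0$, and let
$$B:=\{a\in K+\R d:a^\top d=0,\ \|a\|_\infty=1\}.$$
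By Lemma \ref{lem:mono}, there is $\tau>0$ such that
\begin{equation}\label{eq:tau}
d+ta\in K\quad\mbox{and}\quad\nabla h(d+ta)^\top d\geq0\qquad(a\in B,\ 0\le t\le2\tau).
\end{equation}
Intersecting $B$ with the facets of the cube $[-1,1]^n$ writes it as a finite union of nonempty polytopes $B_l$, each of dimension at most $\dim K-2$. The cones $K_l:=\cone(d+\tau B_l)\subseteq K$ have dimension less than $\dim K$, so the lemma holds for them. The cones $K_l+\R_+d$ cover a neighborhood of $d$ in $K$. Indeed, a point of $K$ near $d$ has the form $\sigma d+ta$ with $a\in B$, $\sigma$ near $1$ and $t\geq0$ small, and this equals $(t/\tau)(d+\tau a)+(\sigma-t/\tau)d$.

Let $w=d+\tau a$ with $a\in B_l$. By \eqref{eq:tau} and homogeneity, the polynomial $s\mapsto h(w+sd)$ is nonnegative and nondecreasing on $[-\frac12,\infty)$. If $h(w)=0$, it vanishes on $[-\frac12,0]$ and hence identically. By scaling, for all $w\in K_l$ and $s\geq0$,
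$$h(w+sd)\geq h(w),\qquad\mbox{and}\qquad h(w)=0\ \Rightarrow\ h(w+sd)=0.$$
The zero set of $h$ in $K_l+\R_+d$ is therefore $Z_l:=(Z\cap K_l)+\R_+d$, a finite union of polyhedral cones. Moreover,
$$h(w+sd)\geq h(w)\geq c\dist(w,Z\cap K_l)^q\geq c\dist(w+sd,Z_l)^q.$$
So the lemma holds for each $K_l+\R_+d$.\qed

\medskip
The next lemma replaces an unbounded sequence in a sublevel set by a ray in that set, keeping both the direction of the sequence and the limit of a given linear function. The least-norm argument in its proof is a classical device from existence theory \cite{bt,blumoettli}.

\begin{lem}\label{lem:limitray}
Let $T$ be a cubic form that is nonnegative on $K$, and let $\ell$ be a linear function. Suppose that $u_j\in K$ satisfy
$$T(u_j)\le1,\qquad\|u_j\|\to\infty,\qquad u_j/\|u_j\|\to d,\qquad\ell(u_j)\to\gamma\in\R.$$
Then there is $u\in K$ such that $\ell(u)=\gamma$ and $T(u+sd)\le1$ for all $s\geq0$.
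\end{lem}
\textbf{Proof:} By homogeneity, $T(d)=0$. With $L(u):=\nabla T(d)^\top u$ and $N(u):=\nabla T(u)^\top d$, we have
\begin{equation}\label{eq:TNL}
T(u+sd)=T(u)+sN(u)+s^2L(u),\qquad N(u+sd)=N(u)+2sL(u).
\end{equation}
Let $K'$ be the polyhedral cone generated by the intersection of $K$ with a small cube centered at $d$. The forms $T$ and $L$ are nonnegative on $K'$, and so is $N$ by Lemma \ref{lem:mono}. Put $\sigma_j:=\|u_j\|/2$. For large $j$ we have $u_j\in K'$, and also $u_j-\sigma_jd\in K'$ by \eqref{eq:retract}. Evaluating $N$ and $T$ at the latter point gives
$$0\le2\sigma_jL(u_j)\le N(u_j)$$
and
$$0\le1-\sigma_jN(u_j)+\sigma_j^2L(u_j)\le1-\tfrac12\sigma_jN(u_j).$$
Hence $N(u_j)\to0$ and $L(u_j)\to0$.

For large $j$, let $w_j$ be a point of least norm in the closed set
$$W_j:=\{w\in K':\ell(w)=\ell(u_j),\ T(w)\le1,\ N(w)\le N(u_j),\ L(w)\le L(u_j)\},$$
which contains $u_j$. Suppose that, along a subsequence, $\|w_j\|\to\infty$ and $w_j/\|w_j\|\to d'$. Then $d'\in K'$, and $\ell,T,N,L$ all vanish at $d'$. For large $j$, the segment from $w_j-d'$ to $w_j$ lies in $K'$ by \eqref{eq:retract}, and after division by $\|w_j\|$ it is arbitrarily close to $d'$. By Lemma \ref{lem:mono}, applied on $K'$ at $d'$, each of $T,N,L$ is nondecreasing along this segment. Thus $w_j-d'\in W_j$. But $\|w_j-d'\|<\|w_j\|$ for large $j$, a contradiction.

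So $\{w_j\}$ has a cluster point $u$. It satisfies $u\in K$, $\ell(u)=\gamma$, $T(u)\le1$ and $N(u)=L(u)=0$. Now \eqref{eq:TNL} completes the proof.\qed

\medskip
We can now bound the negative part of a quadratic form in terms of a cubic one, with a leading constant that is realized on a ray.

\begin{thm}\label{thm:ineq}
Let $T$ be a cubic form that is nonnegative on $K$, with zero set $Z$ in $K$. Let $M$ be a symmetric matrix such that $Q(u):=\frac12u^\top Mu$ is nonnegative on $Z$. There is $\nu\in[0,\infty)$ with the following properties.
\begin{itemize}
\item[a)] For every $\nu'>\nu$ there is $C$ such that
$$-Q(k)\le\nu'\|k\|\,T(k)^{1/3}+C\,T(k)^{2/3}\qquad\mbox{for all }k\in K.$$
\item[b)] If $\nu>0$, there are a unit vector $d\in Z$ and a vector $u\in K$ such that
$$Q(d)=0,\qquad-u^\top Md\geq\nu,\qquad T(u+sd)\le1\ \mbox{ for all }s\geq0.$$
\end{itemize}
\end{thm}
\textbf{Proof:} Let $U:=\{u\in K:T(u)=1\}$. Set $\nu:=0$ if $U$ is bounded or empty, and otherwise
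$$\nu:=\max\left\{0,\ \limsup_{u\in U,\ \|u\|\to\infty}\frac{-Q(u)}{\|u\|}\right\}.$$
By Lemma \ref{lem:zeros} b), each $u\in U$ can be written as $z+w$ with $z\in Z$ and $\|w\|\le C$. Then
\begin{equation}\label{eq:split}
Q(u)=Q(z)+w^\top Mz+Q(w)\geq-C(1+\|u\|),
\end{equation}
so $\nu$ is finite.

\begin{itemize}
\item[a)] By the definition of $\nu$, there is $C$ with $-Q(u)\le\nu'\|u\|+C$ on $U$. If $T(k)>0$, apply this to $u=k/T(k)^{1/3}$. If $T(k)=0$, then $Q(k)\geq0$ by assumption.

\item[b)] Choose $u_j\in U$ with $\rho_j:=\|u_j\|\to\infty$ and $Q(u_j)/\rho_j\to-\nu$, and write $u_j=z_j+w_j$ as above. Passing to a subsequence and using Lemma \ref{lem:zeros} a), we may assume that $u_j/\rho_j\to d$, that $w_j\to w$, and that all $z_j$ lie in one polyhedral cone $D\subseteq Z$. Then $z_j/\rho_j\to d\in D$, and $Q(d)=\lim Q(u_j)/\rho_j^2=0$. Put $\ell(u):=u^\top Md$. Dividing the identity in \eqref{eq:split} by $\rho_j$ gives
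$$Q(z_j)/\rho_j\to-\nu-\ell(w).$$
Since $d$ minimizes $Q$ on the cone $D$, we have $\ell(z_j)\geq0$. For $\theta\in(0,1)$ and large $j$, \eqref{eq:retract} gives $z_j-\theta\rho_jd\in D$, and therefore
$$0\le Q(z_j-\theta\rho_jd)=Q(z_j)-\theta\rho_j\ell(z_j).$$
Letting $j\to\infty$ and then $\theta\uparrow1$, we find $\limsup\ell(z_j)\le-\nu-\ell(w)$. Hence the numbers $\ell(u_j)=\ell(z_j)+\ell(w_j)$ are bounded, and a subsequence converges to some $\gamma\le-\nu$. Lemma \ref{lem:limitray} provides the required $u$.\qed
\end{itemize}

\section{Piecewise Cubic Functions}\label{sec:gen}

Let $f$ be as in Definition \ref{df:pc}. For each $i$, write
$$S_i=\conv V_i+K_i,$$
where $V_i\subseteq S_i$ is finite and $K_i$ is the recession cone of $S_i$. Let $T_i$ be the homogeneous cubic part of $p_i$, and let $Z_i:=\{d\in K_i:T_i(d)=0\}$. We repeatedly use the identities
\begin{align}
p_i(y+td)&=p_i(y)+t\nabla p_i(y)^\top d+\tfrac12t^2d^\top\nabla^2p_i(y)d+t^3T_i(d),\label{eq:taylor}\\
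d^\top\nabla^2p_i(y+k)d&=d^\top\nabla^2p_i(y)d+2\nabla T_i(d)^\top k.\label{eq:hess}
\end{align}

\subsection{The Threshold}

With the convention $\min\emptyset=+\infty$, define
\begin{equation}\label{eq:G}
G:=\min\{d^\top\nabla^2p_i(v)d:1\le i\le m,\ v\in V_i,\ d\in Z_i,\ \|d\|=1\}.
\end{equation}

\begin{lem}\label{lem:threshold}
The function $f$ is prox-bounded if and only if $T_i\geq0$ on $K_i$ for every $i$. In that case $\bar r=\max\{0,-G\}$, and
\begin{equation}\label{eq:Gbound}
d^\top\nabla^2p_i(y)d\geq G\qquad\mbox{for all }y\in S_i\mbox{ and all unit vectors }d\in Z_i.
\end{equation}
\end{lem}
\textbf{Proof:} If $T_i(d)<0$ for some $d\in K_i$, then $e_rf\equiv-\infty$ for every $r$, by \eqref{eq:min} and \eqref{eq:taylor}. Suppose that $T_i\geq0$ on $K_i$ for every $i$. Each $d\in Z_i$ minimizes $T_i$ on $K_i$, so $\nabla T_i(d)^\top k\geq0$ for $k\in K_i$. Since $\nabla^2p_i$ is affine, \eqref{eq:hess} yields \eqref{eq:Gbound}.

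If $r>\max\{0,-G\}$, then $p_i+\frac r2\|\cdot-x\|^2$ has a positive leading coefficient on every ray in $S_i$, so $e_rf(x)$ is finite by Fact \ref{fact:ray}. If $0\le r<-G$, take $i,v,d$ attaining \eqref{eq:G}. The same function tends to $-\infty$ along $v+td$, whatever $x$ is.\qed

\subsection{The Domain at the Threshold}

From here until Theorem \ref{thm:main}, we assume that $f$ is prox-bounded. Given $x\in\R^n$, put
\begin{align*}
\psi_i(y)&:=p_i(y)+\frac{\bar r}2\|y-x\|^2,\\
H_i(x;y,d)&:=\big(\nabla p_i(y)+\bar r(y-x)\big)^\top d,\\
M_i(y)&:=\nabla^2p_i(y)+\bar rI,
\end{align*}
so that
\begin{equation}\label{eq:psi}
\psi_i(y+td)=\psi_i(y)+tH_i(x;y,d)+\tfrac12t^2d^\top M_i(y)d+t^3T_i(d).
\end{equation}
By \eqref{eq:Gbound}, $d^\top M_i(y)d\geq0$ for $y\in S_i$ and $d\in Z_i$.

\begin{df}\label{df:crit}
The set of \emph{critical triples} is
$$\Phi:=\{(i,y,d):y\in S_i,\ d\in Z_i,\ \|d\|=1,\ d^\top M_i(y)d=0\}.$$
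A vector $u\in K_i$ is \emph{admissible} for $(i,y,d)\in\Phi$ if $T_i(u+sd)\le1$ for all $s\geq0$. We define
\begin{align*}
\mu(x)&:=\sup\big(\{0\}\cup\{-H_i(x;y,d):(i,y,d)\in\Phi\}\big),\\
\lambda&:=\sup\big(\{0\}\cup\{-u^\top M_i(y)d:(i,y,d)\in\Phi,\ u\mbox{ admissible}\}\big).
\end{align*}
\end{df}

Neither $\Phi$ nor $\lambda$ depends on $x$. By \eqref{eq:psi}, on the ray $y+\R_+d$ of a critical triple the function $\psi_i$ is affine with slope $H_i(x;y,d)$. On every other ray in $S_i$ it tends to $+\infty$ at least quadratically.

Although $\Phi$ is usually infinite, finitely many directions control it. For each face $F$ of $S_i$, choose $y_F$ in the relative interior of $F$ and set
$$D_{i,F}:=\{d\in Z_i:d^\top M_i(y_F)d=0\}.$$
Apply Lemma \ref{lem:zeros} a) first to $T_i$ on $K_i$, and then to $d\mapsto d^\top M_i(y_F)d$ on each cone obtained. This writes $D_{i,F}$ as a finite union of polyhedral cones. Choose finitely many unit generators for each nonzero cone. List them all, together with the index and face they came from, as $(i_j,F_j,d_j)$, $j\in J$. Finally, let
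\begin{equation}\label{eq:beta}
\beta_j:=\inf_{y\in F_j}\big(\nabla p_{i_j}(y)+\bar ry\big)^\top d_j\in[-\infty,\infty).
\end{equation}
Each $\beta_j$ is the value of a quadratic program.

\begin{lem}\label{lem:finite}
Let $\mu_0(x):=\max\big(\{0\}\cup\{\bar r\,d_j^\top x-\beta_j:j\in J\}\big)$.
\begin{itemize}
\item[a)] There is $C$ such that $\mu_0(x)\le\mu(x)\le C\mu_0(x)$ for all $x$.
\item[b)] For every $x$, we have $\mu(x)=\infty$ if and only if $\lambda>0$.
\end{itemize}
\end{lem}
\textbf{Proof:}
\begin{itemize}
\item[a)] For $d\in Z_i$, the function $y\mapsto d^\top M_i(y)d$ is affine and nonnegative on $S_i$. If it vanishes at a relative interior point of a face, then it vanishes on that face. Thus $(i_j,y,d_j)\in\Phi$ for all $y\in F_j$, which gives $\mu_0\le\mu$.

Conversely, let $(i,y,d)\in\Phi$, and let $F$ be the face of $S_i$ with $y$ in its relative interior. Then $d\in D_{i,F}$. By Carath\'eodory's theorem, $d=\sum t_jd_j$ with $t_j\geq0$, where the sum involves linearly independent vectors $d_j$ with $(i_j,F_j)=(i,F)$. There are finitely many such families and $\|d\|=1$, so $\sum t_j\le C$ for a uniform $C$. As $H_i$ is linear in $d$, we get $-H_i(x;y,d)\le C\mu_0(x)$.

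\item[b)] For $(i,y,d)\in\Phi$ and $u\in K_i$, write $L:=\nabla T_i(d)^\top u$ and $N:=\nabla T_i(u)^\top d$. Then
\begin{align}
T_i(u+sd)&=T_i(u)+sN+s^2L,\label{eq:b1}\\
d^\top M_i(y+su)d&=2sL,\label{eq:b2}\\
H_i(x;y+su,d)&=H_i(x;y,d)+s\,u^\top M_i(y)d+s^2N.\label{eq:b3}
\end{align}
If $\lambda>0$, take a critical triple and an admissible $u$ with $u^\top M_i(y)d<0$. The polynomial \eqref{eq:b1} stays in $[0,1]$ for $s\geq0$, so $L=N=0$. By \eqref{eq:b2} the triples $(i,y+su,d)$, $s\geq0$, are critical, and by \eqref{eq:b3} their slopes tend to $-\infty$. Hence $\mu(x)=\infty$.

If $\mu(x)=\infty$, then $\beta_j=-\infty$ for some $j$, by a). Let $i=i_j$ and $d=d_j$. By Fact \ref{fact:ray}, there is a ray $y+\R_+u\subseteq F_j$ along which $H_i(x;\cdot,d)\to-\infty$. Here $u\in K_i$, and all the triples $(i,y+su,d)$ are critical, so $L=0$ by \eqref{eq:b2}. Nonnegativity of \eqref{eq:b1} gives $N\geq0$. Now \eqref{eq:b3} forces $N=0$ and $u^\top M_i(y)d<0$. So \eqref{eq:b1} is constant, a positive multiple of $u$ is admissible, and $\lambda>0$.\qed
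\end{itemize}

\subsection{Divergence of the Envelope}

We now write $r=\bar r+\eps$ with $\eps>0$, so that
\begin{equation}\label{eq:eps}
e_{\bar r+\eps}f(x)=\min_i\ \inf_{y\in S_i}\left\{\psi_i(y)+\frac\eps2\|y-x\|^2\right\}.
\end{equation}
The first two estimates are of order $\eps^{-1}$.

\begin{lem}\label{lem:one}
Fix $x\in\R^n$.
\begin{itemize}
\item[a)] If $(i,y,d)\in\Phi$ and $\gamma:=-H_i(x;y,d)>0$, then $e_{\bar r+\eps}f(x)\le-\gamma^2/(2\eps)+C$ for $0<\eps\le1$.
\item[b)] Let $A\subseteq\R^n$ be finite and nonempty, with
$$H_i(x;y,d)+\max_{a\in A}a^\top d\geq0\qquad\mbox{for all }(i,y,d)\in\Phi.$$
If $\gamma:=\max_{a\in A}\|a\|$, then $e_{\bar r+\eps}f(x)\geq-\gamma^2/(2\eps)-C$ for all $\eps>0$.
\end{itemize}
In both parts, $C$ is independent of $\eps$.
\end{lem}
\textbf{Proof:}
\begin{itemize}
\item[a)] At $y+(\gamma/\eps)d$, the objective in \eqref{eq:eps} equals
$$-\frac{\gamma^2}{2\eps}+\psi_i(y)+\gamma\,d^\top(y-x)+\frac\eps2\|y-x\|^2.$$
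\item[b)] The function $g(z):=\max_{a\in A}a^\top z$ is positively homogeneous and $\gamma$-Lipschitz. We claim that $\psi_i+g(\cdot-x)$ is bounded below on every ray in $S_i$. This is clear when $\psi_i$ grows at least quadratically on the ray. For a critical triple and $t\geq0$,
$$\psi_i(y+td)+g(y+td-x)\geq\psi_i(y)+t\big(H_i(x;y,d)+g(d)\big)-\gamma\|y-x\|,$$
which proves the claim. Now $S_i$ is a finite union of polyhedra on each of which $g(\cdot-x)$ is affine. Applying Fact \ref{fact:ray} on each of them shows that $\psi_i+g(\cdot-x)\geq-C$ on $S_i$. Therefore
$$\psi_i(y)+\frac\eps2\|y-x\|^2\geq-C-\gamma\|y-x\|+\frac\eps2\|y-x\|^2\geq-C-\frac{\gamma^2}{2\eps}$$
for all $y\in S_i$.\qed
\end{itemize}

At order $\eps^{-3}$ we use the results of Section \ref{sec:cones}.

\begin{thm}\label{thm:three}
The number $\lambda$ is finite, and for every $x\in\R^n$,
$$\lim_{\eps\downarrow0}\eps^3e_{\bar r+\eps}f(x)=-\frac{\lambda^6}{54}.$$
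If $\lambda>0$, the supremum defining it is attained with $y\in V_i$.
\end{thm}
\textbf{Proof:} Fix $x$. For $y$ in a bounded set and $0<\eps\le1$, equation \eqref{eq:psi} gives, uniformly,
\begin{equation}\label{eq:expand}
\psi_i(y+k)+\frac\eps2\|y+k-x\|^2=T_i(k)+\frac12k^\top M_i(y)k+\frac\eps2\|k\|^2+O(1+\|k\|).
\end{equation}
Apply Theorem \ref{thm:ineq} to $K_i$, $T_i$ and $M_i(v)$, for each $i$ and each $v\in V_i$. Let $\nu$ be the largest of the finitely many constants obtained.

\emph{Lower bound.} Let $\nu'>\nu$. Write a point of $S_i$ as $y+k$ with $y\in\conv V_i$ and $k\in K_i$, and put $\tau:=T_i(k)^{1/3}$. The matrix $M_i(y)$ is a convex combination of the matrices $M_i(v)$. By Theorem \ref{thm:ineq} a), the expression \eqref{eq:expand} is at least
$$\tau^3-C\tau^2-(\nu'\tau+C)\|k\|+\frac\eps2\|k\|^2-C\ \geq\ \tau^3-C\tau^2-\frac{(\nu'\tau+C)^2}{2\eps}-C.$$
Substituting $\tau=\sigma/\eps$, we obtain
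$$\eps^3e_{\bar r+\eps}f(x)\geq\min_{\sigma\geq0}\left\{\sigma^3-C\eps\sigma^2-\tfrac12(\nu'\sigma+C\eps)^2-C\eps^3\right\}.$$
The minimizers on the right stay bounded as $\eps\downarrow0$. So the minimum tends to $\min_{\sigma\geq0}\{\sigma^3-\frac12(\nu'\sigma)^2\}=-(\nu')^6/54$. Letting $\nu'\downarrow\nu$ gives
\begin{equation}\label{eq:lower}
\liminf_{\eps\downarrow0}\eps^3e_{\bar r+\eps}f(x)\geq-\frac{\nu^6}{54}.
\end{equation}

\emph{Upper bound.} Let $u$ be admissible for $(i,y,d)\in\Phi$, with $\gamma:=-u^\top M_i(y)d>0$. In \eqref{eq:expand}, take
$$k=su+td,\qquad s=\frac{\gamma^2}{3\eps},\qquad t=\frac{\gamma^3}{3\eps^2}.$$
Admissibility gives $T_i(k)\le s^3$. Criticality gives $\frac12k^\top M_i(y)k=-\gamma st+O(\eps^{-2})$. Also $\frac\eps2\|k\|^2=\frac\eps2t^2+O(\eps^{-2})$. Hence
\begin{equation}\label{eq:upper}
e_{\bar r+\eps}f(x)\le s^3-\gamma st+\frac\eps2t^2+O(\eps^{-2})=-\frac{\gamma^6}{54\eps^3}+O(\eps^{-2}).
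\end{equation}

Comparing \eqref{eq:lower} with \eqref{eq:upper} shows that $\gamma\le\nu$, so $\lambda\le\nu<\infty$. If $\nu>0$, then Theorem \ref{thm:ineq} b) supplies a critical triple with $y\in V_i$ and an admissible $u$ for which $\gamma\geq\nu$. Thus $\lambda=\nu$ is attained, and the two bounds agree. If $\nu=0$, then $\lambda=0$, and the limit follows from \eqref{eq:lower} and $e_{\bar r+\eps}f(x)\le e_{\bar r+1}f(x)$.\qed

\subsection{The Classification}

We are ready for the main result. Recall that $G$ is defined in \eqref{eq:G}, $\mu$ and $\lambda$ in Definition \ref{df:crit}, and the finitely many pairs $(d_j,\beta_j)$ in \eqref{eq:beta} and the paragraph before it.

\begin{thm}\label{thm:main}
A piecewise cubic function $f$ on $\R^n$ is prox-bounded if and only if $T_i\geq0$ on $K_i$ for every $i$. In that case its threshold is
$$\bar r=\max\{0,-G\},$$
and the domain of the envelope at the threshold is the (possibly empty) polyhedron
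\begin{equation}\label{eq:dom}
\dom e_{\bar r}f=\{x:\mu(x)=0\}=\{x:\bar r\,d_j^\top x\le\beta_j\mbox{ for all }j\in J\}.
\end{equation}
Let $x\in\R^n$, and for each $\eps>0$ let $y_\eps$ be any point of the nonempty set $P_{\bar r+\eps}f(x)$. The following hold as $\eps\downarrow0$.
\begin{itemize}
\item[a)] If $\mu(x)=0$, then $P_{\bar r}f(x)\neq\emptyset$. With $\delta:=\dist(x,P_{\bar r}f(x))$,
$$e_{\bar r+\eps}f(x)=e_{\bar r}f(x)+\frac{\delta^2}2\eps+o(\eps),\qquad\|y_\eps-x\|\to\delta.$$
\item[b)] If $0<\mu(x)<\infty$, then
$$\eps\,e_{\bar r+\eps}f(x)\to-\frac{\mu(x)^2}2,\qquad\eps\|y_\eps-x\|\to\mu(x).$$
\item[c)] If $\mu(x)=\infty$, then $\mu\equiv\infty$, $0<\lambda<\infty$, and
$$\eps^3e_{\bar r+\eps}f(x)\to-\frac{\lambda^6}{54},\qquad\eps^2\|y_\eps-x\|\to\frac{\lambda^3}3.$$
\end{itemize}
\end{thm}
\textbf{Proof:} The statements about prox-boundedness and $\bar r$ are Lemma \ref{lem:threshold}. By \eqref{eq:psi}, we have $\mu(x)=0$ exactly when each $\psi_i$ is bounded below on every ray in $S_i$. By \eqref{eq:min} and Fact \ref{fact:ray}, this is equivalent to $x\in\dom e_{\bar r}f$. Lemma \ref{lem:finite} a) gives the second equality in \eqref{eq:dom}. Fact \ref{fact:ray} also shows that $P_rf(x)\neq\emptyset$ whenever $e_rf(x)$ is finite. Write $\varphi(\eps):=e_{\bar r+\eps}f(x)$.

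Part a) is now the usual argument for Tikhonov regularization. Let $\psi:=f+\frac{\bar r}2\|\cdot-x\|^2$. Comparing $y_\eps$ with a point of the closed set $P_{\bar r}f(x)$ nearest to $x$, we get
\begin{equation}\label{eq:tik}
\varphi(0)+\frac\eps2\|y_\eps-x\|^2\le\psi(y_\eps)+\frac\eps2\|y_\eps-x\|^2=\varphi(\eps)\le\varphi(0)+\frac\eps2\delta^2.
\end{equation}
So $\|y_\eps-x\|\le\delta$ and $\psi(y_\eps)\to\varphi(0)$. Since $\psi$ is lsc, every cluster point of $y_\eps$ lies in $P_{\bar r}f(x)$. Hence $\|y_\eps-x\|\to\delta$, and \eqref{eq:tik} gives the expansion.

In case b), Lemma \ref{lem:one} a) gives $\limsup\eps\varphi(\eps)\le-\mu(x)^2/2$. For $\eta>0$, let $A$ be the vertex set of a polytope lying between the balls of radii $\mu(x)$ and $\mu(x)+\eta$ centered at the origin. Then $\max_{a\in A}a^\top d\geq\mu(x)$ for every unit vector $d$, so Lemma \ref{lem:one} b) gives $\liminf\eps\varphi(\eps)\geq-(\mu(x)+\eta)^2/2$. Letting $\eta\downarrow0$ proves the first limit in b).

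In case c), Lemma \ref{lem:finite} b) gives $\lambda>0$ and $\mu\equiv\infty$. Theorem \ref{thm:three} gives $\lambda<\infty$ and the first limit.

It remains to treat $y_\eps$ in b) and c). In both cases $\eps^\alpha\varphi(\eps)\to-c$, where $(\alpha,c)$ is $(1,\mu(x)^2/2)$ or $(3,\lambda^6/54)$. For $\theta>0$, testing $\varphi(\theta\eps)$ with the point $y_\eps$ yields
$$\varphi(\theta\eps)\le\varphi(\eps)+(\theta-1)\frac\eps2\|y_\eps-x\|^2.$$
Therefore
$$(\theta-1)\frac{\eps^{\alpha+1}}2\|y_\eps-x\|^2\geq c(1-\theta^{-\alpha})+o(1).$$
Divide by $\theta-1$, let $\eps\downarrow0$, and then let $\theta\to1$ from each side. This gives $\eps^{\alpha+1}\|y_\eps-x\|^2\to2\alpha c$, which is the assertion in both cases.\qed

\begin{rem}\label{rem:hp}
Since $G$ is a minimum over the pieces, $\bar r$ is the largest of their thresholds, and a piece with a smaller threshold has no critical triples. Thus Theorem \ref{thm:main} contains \cite[Theorem 4.11]{hp}. If $\bar r=0$, the polyhedron \eqref{eq:dom} is $\emptyset$ or $\R^n$. If $\bar r>0$, a triple attaining \eqref{eq:G} is critical, so $J\ne\emptyset$ and the polyhedron is not $\R^n$.
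\end{rem}

For PLQ functions, case c) does not occur, $\mu$ has a closed form, and the remainder in case b) is bounded.

\begin{cor}\label{cor:plq}
Suppose that $p_i(y)=\frac12y^\top A_iy+b_i^\top y+c_i$ with $A_i$ symmetric, for every $i$. Let $M_i:=A_i+\bar rI$. For each face $F$ of $K_i$, define the polyhedral cone $E_{i,F}:=\{d\in F:M_id\perp F\}$. Then for every $x$,
\begin{equation}\label{eq:muplq}
\mu(x)=\max_{i,\ F,\ v\in V_i}\big\|\Pi_{E_{i,F}}(\bar rx-b_i-M_iv)\big\|,
\end{equation}
and
$$e_rf(x)=-\frac{\mu(x)^2}{2(r-\bar r)}+O(1)\qquad\mbox{as }r\downarrow\bar r.$$
\end{cor}
\textbf{Proof:} Here $T_i=0$, so $f$ is prox-bounded, $Z_i=K_i$, and $d^\top M_id\geq0$ on $K_i$. This form vanishes on each $E_{i,F}$. Conversely, a zero $d$ in the relative interior of a face $F$ minimizes the form on $F$, so $M_id\perp F$. Hence $(i,y,d)\in\Phi$ exactly when $y\in S_i$ and $d$ is a unit vector in some $E_{i,F}$.

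Such a $d$ minimizes the form on $K_i$, so $k^\top M_id\geq0$ for $k\in K_i$. Consequently,
$$-H_i(x;y,d)=(\bar rx-b_i-M_iy)^\top d$$
attains its maximum over $y\in S_i$ on $V_i$. For a closed convex cone $E$, we have $w^\top d\le\Pi_E(w)^\top d$ for all $d\in E$, with equality at $d=\Pi_E(w)$. This proves \eqref{eq:muplq} and shows that $\mu(x)$, if positive, is attained at a critical triple. It also shows that the projections in \eqref{eq:muplq} form a set $A$ as in Lemma \ref{lem:one} b). If $\mu(x)>0$, the two parts of that lemma give the expansion. If $\mu(x)=0$, use Theorem \ref{thm:main} a).\qed

\section{Examples}\label{sec:examples}

We begin with two functions from \cite{hp}. The first is not decided by the tests given there.

\begin{ex}\label{ex:hp}
\begin{itemize}
\item[i)] Let $f(y)=y_1y_2$ on $\R\times[-a,a]$, where $a\geq0$. Then $\bar r=0$ and $e_rf(x)=-a^2/(2r)+O(1)$. The cases $a=0$ and $a=1$ form \cite[Example 5.2]{hp}.
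\item[ii)] Let $f(y)=-(|y|-1)^2$ on $\R$. Then $\bar r=2$ and $\dom e_2f=[-1,1]$.
\end{itemize}
\end{ex}
\textbf{Details:} In i), the critical directions are $(\pm1,0)$, with slopes $\pm y_2$, so $\mu\equiv a$. In ii), they are $\pm1$, with slopes $2\mp2x$, so $\mu(x)=2\max\{0,|x|-1\}$. The domain in ii) is reported to be empty in \cite[Example 5.3]{hp}; the identity $f(y)+(y-x)^2=2|y|-2xy+x^2-1$ confirms that it is $[-1,1]$.\qed

\medskip
For a quadratic piece, the threshold can be computed on any translate $\hat y+K_i$ with $\hat y\in S_i$ \cite[Theorem 4.8]{hp}, and the slopes need only be checked on $V_i$. Both simplifications fail for cubics.

\begin{ex}
Let $f(y)=(y_1^2-y_1)y_3+y_2y_3^2$ on $[0,1]\times[-1,1]\times[0,\infty)$. Then $\bar r=2$, $\dom e_2f=\{x:x_3\le-\frac18\}$ and $\mu(x)=\max\{0,2x_3+\frac14\}$.
\end{ex}
\textbf{Details:} The only unit recession direction is $d=(0,0,1)$, and the cubic part vanishes there. The second derivative in direction $d$ is $2y_2$, which depends on the base point. So $G=-2$, and the critical triples are those with $y_2=-1$. Their slopes are $y_1^2-y_1-2x_3$. The smallest slope occurs at $y_1=\frac12$, and not at a vertex.\qed

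\medskip
The next example shows that Remark \ref{rem:hp} gives the only restriction on the polyhedron when the threshold is positive.

\begin{ex}
For every $\rho>0$ and every polyhedron $D\neq\R^n$, there is a PLQ function with $\bar r=\rho$ and $\dom e_{\bar r}f=D$.
\end{ex}
\textbf{Details:} If $D\neq\emptyset$, let $\sigma_D$ be its support function, which is piecewise linear, and put $f:=\rho\sigma_D-\frac\rho2\|\cdot\|^2$. Then
$$e_\rho f(x)=\frac\rho2\|x\|^2+\rho\inf_y\{\sigma_D(y)-x^\top y\}$$
is finite exactly on $D$. As $D$ is neither empty nor $\R^n$, we have $\bar r=\rho$. For $D=\emptyset$, take $f:=-\|\cdot\|_1-\frac\rho2\|\cdot\|^2$.\qed

\medskip
The last two examples show that Theorem \ref{thm:main} does not extend to degree four, even with a single piece. First, rays no longer determine the threshold, and the domain need not be polyhedral.

\begin{ex}
The function $f(y)=(y_2-y_1^2)^2-\frac12\|y\|^2$ on $\R^2$ is bounded below on every ray. Yet $\bar r=1$, and $\dom e_1f=\{x:x_2<0\}\cup\{0\}$ is not closed.
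\end{ex}
\textbf{Details:} Along a ray with unit direction $d$, the leading term of $f$ is $d_1^4t^4$ if $d_1\neq0$, and $t^2/2$ otherwise. Substituting $w=y_2-y_1^2$ gives
$$e_1f(x)=\tfrac12\|x\|^2+\inf_w\{w^2-x_2w\}+\inf_{y_1}\{-x_2y_1^2-x_1y_1\}.$$
This is finite exactly on the stated set, which forces $\bar r=1$.\qed

\medskip
Second, the two orders of divergence are replaced by a dense set of orders.

\begin{ex}\label{ex:quartic}
For every rational $\alpha>0$, there is a quartic polynomial $f$ on a polyhedron such that $\bar r=0$ and
$$-Cr^{-\alpha}\le e_rf(0)\le-C^{-1}r^{-\alpha}\qquad\mbox{for all small }r>0.$$
There is also a quartic polynomial on a polyhedron with $\bar r=1$ and $\dom e_{\bar r}f=\R^n$.
\end{ex}
\textbf{Details:} Write $\omega:=2\alpha/(1+\alpha)\in(0,2)$ as $(a+b)/n$, with integers $n\geq2$ and $0\le a,b\le n$. Put $y_0:=1$, and on $S:=\{y\in\R^n:1\le y_1\le\cdots\le y_n\}$ define
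$$W(y):=4\sum_{j=0}^{n-2}(y_jy_n-y_{j+1}y_{n-1})^2,\qquad f_\pm(y):=W(y)\pm y_ay_b.$$
Suppose that $y\in S$ and $W(y)\le y_n^2$. Then $|y_jy_n-y_{j+1}y_{n-1}|\le y_n/2\le y_jy_n/2$ for $j\le n-2$. With $t:=y_n/y_{n-1}$, it follows that
$$\frac t2\le\frac{y_{j+1}}{y_j}\le\frac{3t}2\qquad(0\le j\le n-1).$$
Hence $(t/2)^j\le y_j\le(3t/2)^j$ for $0\le j\le n$, and $y_ay_b$ lies between two fixed positive multiples of $\|y\|^\omega$. If instead $W(y)>y_n^2$, then $f_-(y)>0$ and $f_+(y)>y_n^2\geq y_n^\omega$. So on all of $S$,
$$f_-(y)\geq-C\|y\|^\omega,\qquad f_+(y)\geq C^{-1}\|y\|^\omega.$$
On the curve $y(t)=(t,t^2,\ldots,t^n)$, $t\geq1$, we have $W=0$. Writing $\rho=t^n$, we get $f_\pm(y(t))=\pm\rho^\omega$ and $\rho^2\le\|y(t)\|^2\le n\rho^2$.

Since $\omega/(2-\omega)=\alpha$, the lower bound on $f_-$ gives
$$e_rf_-(0)\geq\inf_{s\geq0}\left\{\frac r2s^2-Cs^\omega\right\}\geq-Cr^{-\alpha}\qquad(r>0).$$
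For $r\le1/n$, the point of the curve with $\rho=(nr)^{-1/(2-\omega)}$ gives $e_rf_-(0)\le-\frac12(nr)^{-\alpha}$. This proves the first claim.

For the second, take $\alpha>1$, so that $1<\omega<2$, and let $f:=f_+-\frac12\|\cdot\|^2$ on $S$. Since $f_+$ grows superlinearly, $e_1f$ is finite everywhere. The curve shows that $e_rf\equiv-\infty$ for $r<1$.\qed

\begin{rem}
Question ii) in \cite[Section 6]{hp} asks whether the envelope can be finite everywhere at a positive threshold. By Remark \ref{rem:hp} and Example \ref{ex:quartic}, four is the least degree at which this happens for polynomial pieces on polyhedra.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

For a prox-bounded piecewise cubic function, we have determined the threshold, the domain of the Moreau envelope at the threshold, and the leading behavior of the envelope at every point as the threshold is approached. The domain is a polyhedron, and outside it the order of divergence is one or three. Both statements fail in degree four. Some questions remain.
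\begin{itemize}
\item[i)] The remainder in Theorem \ref{thm:main} b) is bounded for quadratic pieces. Is it bounded for cubic pieces as well?
\item[ii)] In Example \ref{ex:quartic}, the dimension depends on $\alpha$. Which orders occur for quartics in a fixed dimension?
\item[iii)] Curved boundaries create other orders: the function $-y_1$ on $\{y:y_2\geq y_1^2\}$ has order $\frac13$. Which orders occur for quadratic pieces on sets defined by convex quadratic inequalities?
\end{itemize}

\end{document}
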